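\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}

\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cT{\mathsf{T}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\gap{\mathrm{Gap}}
\def\Var{\mathrm{Var}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}

\title{Optimal Convergence Rates of Informed Importance Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informed importance tempering (IIT) is a rejection-free Markov chain Monte Carlo method for discrete posterior distributions. Zhou and Smith bounded its spectral gap when every state but the mode has a neighbor at least $R$ times as probable and $R$ exceeds the neighborhood size $D$. Their best explicit rate is $R/D$. We prove that, as $R/D\to\infty$, clipped proposal weights give the gap $(1+o(1))/(2\epsilon)$, where $\epsilon\le D/R$ is the mass outside the mode. On every such target, this is asymptotically the largest gap of any reversible Markov chain importance sampler. We also replace the condition $R>D$ by an isoperimetric one, find the sharp constant, and determine the worst-case gap of every non-decreasing balancing function up to a universal factor. Further results cover targets with several modes and the error of finite runs.
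\end{abstract}

\section{Introduction}\label{sec:intro}
Bayesian model selection requires averages over discrete spaces that are far too large to enumerate. Informed Markov chain Monte Carlo (MCMC) methods approach this task by evaluating the posterior at all neighbors of the current model and favoring the better ones \citep{zanella2020}. Informed importance tempering (IIT), introduced by \citet{zs2022} as a generalization of the tempered Gibbs sampler of \citet{zr2019}, accepts every such move and reweights the samples. The main theorem of \citet[Theorem 1]{zs2022} concerns targets where each state has at most $D$ neighbors and each state but the mode has a neighbor at least $R>D$ times as probable. It gives explicit spectral gap bounds for three weighting schemes, the best of which has order $R/D$. That result does not say whether these rates are sharp or which weights are best. The latter question was raised by \citet{power2019} and described as very difficult by \citet[Remark 3]{li2023}.

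In this article, we answer both questions for unimodal targets. The optimal rate is governed by the mass $\epsilon$ outside the mode, which is at most $D/R$ and can be arbitrarily smaller. No reversible Markov chain importance sampler has a gap above $1/\{2\epsilon(1-\epsilon)\}$, even if it may jump anywhere. IIT with weights clipped slightly above $D$ attains this value asymptotically on every target with $R/D\to\infty$, whereas each of the three standard schemes can miss it by a power of the dimension. For general weights, we prove a bound that does not need $R>D$, has the best possible constant, and is matched by an explicit target. One consequence is that square-root weighting is optimal, in a precise sense, among schemes that do not depend on $D$. For targets with several modes, we show that locally balanced schemes need $R\gtrsim D^2$ to guarantee a constant gap, and we give a variant of IIT for which $R\ge 2D$ suffices.

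Section~\ref{sec:iit} sets up the algorithm and the benchmark. Section~\ref{sec:main} contains the spectral gap bounds, and Section~\ref{sec:finite} bounds the burn-in and the mean squared error. Related work and limitations are discussed in Section~\ref{sec:disc}. The proofs are in the supplement.

\section{Informed Importance Tempering}\label{sec:iit}

\subsection{Notation and Problem Setup}
Let $\pi$ be a positive probability distribution on a finite set $\cX$ with $|\cX|\ge2$. Each state has a neighborhood $\cN(x)\subset\cX\setminus\{x\}$ with $|\cN(x)|\le D$. We assume that the neighborhood relation is symmetric and connects $\cX$. An edge is an unordered pair of neighbors, and a target is a triple $(\cX,\cN,\pi)$. Throughout, $x^*$ is a maximizer of $\pi$ and
\[
\epsilon=1-\pi(x^*).
\]

A function $h\colon(0,\infty)\to(0,\infty)$ is balancing if $h(u)=u\,h(1/u)$ for all $u$ \citep{zanella2020}. Let $\cH$ be the class of non-decreasing balancing functions with $h(1)=1$. This normalization has no effect on the algorithm. The three schemes compared by \citet{zs2022} are
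\[
h_{+1}(u)=(1+u)/2,\qquad h_{\wedge1}(u)=1\wedge u,\qquad h_{0.5}(u)=\sqrt u .
\]
For $L\ge1$, define the clipped function $h_{[L]}\in\cH$ by
\[
h_{[L]}(u)=u\wedge L\quad(u\ge1),\qquad h_{[L]}(u)=1\wedge Lu\quad(u\le1).
\]
It is mentioned by \citet[Section 3.3]{zs2022} as a way to keep the weights bounded, and a rescaled version is used by \citet{li2023}.

\subsection{Algorithm}
\begin{alg}[IIT; \citealp{zs2022}]\label{alg:iit}
Fix $h\in\cH$ and $x^{(0)}\in\cX$, and put $Z_h(x)=\sum_{y\in\cN(x)}h(\pi(y)/\pi(x))$. Generate $x^{(1)},x^{(2)},\dots$ from the transition matrix $K_h(x,y)=h(\pi(y)/\pi(x))/Z_h(x)$, $y\in\cN(x)$. Estimate $\bbE_\pi[f]$ by
\[
\hat f_t=\frac{\sum_{k=1}^t f(x^{(k)})/Z_h(x^{(k)})}{\sum_{k=1}^t 1/Z_h(x^{(k)})}.
\]
\end{alg}
An iteration takes at most $D$ evaluations of the un-normalized posterior, whichever $h$ is used. Rates per iteration are therefore directly comparable across $\cH$.

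\subsection{Rates of Convergence and a Benchmark}
Let $K$ be any irreducible transition matrix on $\cX$ that is reversible with respect to some distribution $\tilde\pi$. Weighting its samples by $\pi/\tilde\pi$ gives a Markov chain importance sampler. We associate with it the $\pi$-reversible rate matrix with off-diagonal entries $Q(x,y)=K(x,y)\tilde\pi(x)/\pi(x)$, and the spectral gap
\[
\gap(Q)=\inf_{f\text{ non-constant}}\frac{\frac12\sum_{x\ne y}\pi(x)Q(x,y)\{f(x)-f(y)\}^2}{\Var_\pi(f)} .
\]
This is the standard measure of efficiency for such samplers, because the self-normalized estimator of $\bbE_\pi[f]$ has asymptotic variance at most $2\Var_\pi(f)/\gap(Q)$; see \citet[Lemma 2]{zr2019} and \citet[Lemma 2]{zs2022}.

If $K(x,\cdot)\propto c(x,\cdot)$ for a symmetric positive function $c$ on the edges, then $\tilde\pi(x)\propto\sum_y c(x,y)$. With sums running over edges, this gives
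\begin{equation}\label{eq:gap}
\gap(Q)=\frac{1}{2\sum_{\{x,y\}}c(x,y)}\inf_f\frac{\cE(f)}{\Var_\pi(f)},\qquad
\cE(f)=\sum_{\{x,y\}}c(x,y)\{f(x)-f(y)\}^2 .
\end{equation}
Algorithm~\ref{alg:iit} corresponds to $c_h(x,y)=\pi(x)h(\pi(y)/\pi(x))$, for which $2\sum c_h=\bbE_\pi[Z_h]$. We denote its rate matrix by $Q_h$.

Our benchmark is $\gap^*$, the supremum of $\gap(Q)$ over all irreducible reversible $K$ on $\cX$. Here $K$ may depend on all of $\pi$ and need not respect $\cN$. The competitors thus include every Metropolis--Hastings algorithm and every independent importance sampler with full support.

\begin{lemma}\label{lm:bench}
Every target satisfies $\gap^*\le 1/\{2\epsilon(1-\epsilon)\}$.
\end{lemma}

\section{Spectral Gap Bounds}\label{sec:main}

\subsection{Results for Unimodal Targets}
\begin{assumption}\label{A1}
There is $R>1$ such that each $x\ne x^*$ has a non-empty set $\cU(x)\subset\cN(x)$ with $\pi(y)\ge R\pi(x)$ for all $y\in\cU(x)$.
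\end{assumption}
Assumption 1 of \citet{zs2022} is the special case where each $\cU(x)$ is a singleton, $D=p^\alpha$ and $R=p^\nu$ with $\nu>\alpha$. It holds for high-dimensional variable selection under the conditions of \citet{yang2016}. We impose no relation between $R$ and $D$, and measure the tails of $\pi$ as follows.

\begin{definition}
For $S\subset\cX\setminus\{x^*\}$, let $S^\circ=\{x\in S\colon\cU(x)\subset S\}$ be the set of states that cannot leave $S$ by one uphill move. Let
\[
\rho=\max\big\{\pi(S^\circ)/\pi(S)\colon \emptyset\ne S\subset\cX\setminus\{x^*\}\big\}.
\]
\end{definition}
A most probable state of $S$ never lies in $S^\circ$, so $\rho<1$. The next lemma gives two ways to bound $\rho$. The second does not involve the neighborhood size.

\begin{lemma}\label{lm:rho}
Under Assumption~\ref{A1}, $\rho\le D/R$ and $\epsilon\le D/R$. Further, choose $\cT(x)\in\cU(x)$ for each $x\neq x^*$, and let $\mathcal A(z)=\{x\colon\cT^k(x)=z\text{ for some }k\ge0\}$. If $\pi(\mathcal A(z))\le\Lambda\pi(z)$ for all $z\ne x^*$, then $\rho\le1-1/\Lambda$.
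\end{lemma}

\begin{lemma}\label{lm:main}
Under Assumption~\ref{A1}, every $\pi$-reversible rate matrix $Q$ satisfies
\[
\gap(Q)\ge(1-\sqrt\rho)^2\min_{x\ne x^*,\;y\in\cU(x)}Q(x,y).
\]
\end{lemma}
Taking $Q=P-I$ gives the same bound for a transition matrix $P$. The corresponding factor in \citet[Lemma 3]{zs2022} is $\frac12(1-\sqrt{D/R})^3$. It is strictly smaller, and it gives no information when $R\le D$. To state the main result, define
\begin{equation}\label{eq:Gamma}
\Gamma_h=\frac{h(R)}{\epsilon\,\{D+2h(D/\epsilon)\}} .
\end{equation}

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{A1} holds.
\begin{enumerate}
\item[(i)] For every $h\in\cH$,
\[
\gap(Q_h)\ge(1-\sqrt\rho)^2\frac{h(R)}{\bbE_\pi[Z_h]}\ge\frac{(1-\sqrt\rho)^2}{2}\,\Gamma_h .
\]
\item[(ii)] For $1\le L\le R$,
\[
\frac{(1-\sqrt\rho)^2}{1+D/L}\cdot\frac1{2\epsilon}\le\gap(Q_{h_{[L]}})\le\gap^*\le\frac1{1-\epsilon}\cdot\frac1{2\epsilon}.
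\]
\item[(iii)] Along any sequence of targets and clipping levels with $L\le R$ and $L/D\to\infty$,
\[
\gap(Q_{h_{[L]}})\sim\gap^*\sim\frac1{2\epsilon}.
\]
\end{enumerate}
\end{theorem}

When $D=p^\alpha$ and $R=p^\nu$ with fixed $\nu>\alpha$, part (iii) applies to $L=D\log D$. This choice needs no knowledge of $\pi$ or $\nu$, yet it is asymptotically optimal on each individual target. The following result shows that both bounds in part (i) are sharp.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(i)] Let $D\ge3$ be an integer, $R>1$ and $0<\epsilon\le\min\{1/2,(D-1)/(2R)\}$. There is a target satisfying Assumption~\ref{A1} with these parameters and $\rho\le1/2$ on which $\gap(Q_h)\le9\Gamma_h$ for all $h\in\cH$. Hence, for each $h\in\cH$, the infimum of $\gap(Q_h)$ over all such targets lies in $[\Gamma_h/24,\,9\Gamma_h]$.
\item[(ii)] Let $b\ge1$ be an integer and $R>b$. There is a sequence of targets satisfying Assumption~\ref{A1} with $D=b+1$ and $\rho\le b/R$ along which, for all $h\in\cH$,
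\[
\gap(Q_h)\,\bbE_\pi[Z_h]/h(R)\longrightarrow(1-\sqrt{b/R})^2 .
\]
\end{enumerate}
\end{theorem}

The orders of the old and new bounds for $R\ge2D$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\hline
$h$ & \citet[Theorem 1]{zs2022} & Theorems~\ref{th:main} and~\ref{th:sharp}\\
\hline
$h_{+1}$ & $R/D$ & $R/D$\\
$h_{\wedge1}$ & $R/D^2$ & $1/(D\epsilon)$\\
$h_{0.5}$ & $\sqrt R/(D^2/R+D/\sqrt R)$ & $\sqrt R/(D\epsilon+\sqrt{D\epsilon})$\\
$h_{[D]}$ & not evaluated & $1/\epsilon$\\
\hline
\end{tabular}
\end{center}
The earlier rates are recovered by replacing $\epsilon$ with its upper bound $D/R$.

\begin{remark}
Since $h(R)\le R$ and $R\le D/\epsilon$, every $h\in\cH$ satisfies
$\Gamma_h\le(R\wedge D)/(D\epsilon)=3\Gamma_{h_{[D]}}$. So $h_{[D]}$ has the best worst-case order in $\cH$ throughout the range of Theorem~\ref{th:sharp}(i), including $R<D$. Some form of clipping is also necessary. By~\eqref{eq:Gamma}, $\epsilon\Gamma_h\ge\delta$ holds for all small $\epsilon$ if and only if $h(R)\ge\delta(D+2\sup h)$. An optimal $h$ must therefore reach the order of $D$, and stop growing, by the time its argument reaches $R$.
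\end{remark}

\citet{zs2022} recommend $h_{0.5}$ as a default. The two theorems identify a sense in which it is the best choice that ignores $D$. For an integer $D\ge3$, let $\ell_h(D)$ be the supremum of $\gap^*/\gap(Q_h)$ over targets that satisfy Assumption~\ref{A1} for some $R\ge2D$ with $\epsilon\ge1/R$.

\begin{corollary}\label{cor:sqrt}
As $D\to\infty$, $\ell_{h_{0.5}}(D)=O(\sqrt D)$, whereas $\ell_{h_{+1}}(D)$ and $\ell_{h_{\wedge1}}(D)$ are at least of order $D$. No fixed $h\in\cH$ has $\ell_h(D)=o(\sqrt D)$.
\end{corollary}

\begin{example}\label{ex:var}
Consider variable selection on $\cX=\{x\in\{0,1\}^p\colon\|x\|_1\le s\}$, $1\le s\le p$, with addition, deletion and swap moves. We may take $D=p^2$. Let $\pi(x)\propto\prod_i r_i^{-x_i}$, where $r_1=R=p^\nu$ and $r_i=pR$ for $i\ge2$. Thus the empty model is best, and one spurious variable has more support than the others. Let $\cU(x)$ consist of the deletions. Supplement~\ref{supp:ex} shows that $\rho\le2/R$ for every $\nu>0$. Theorem~\ref{th:main} is therefore informative even for $\nu\le1$, where $R$ does not exceed the size of $\cN(x^*)$. For fixed $\nu>2$, $L=D\log D$ and $p\to\infty$,
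\[
\gap(Q_{h_{[L]}})\sim R/4,\qquad\gap(Q_{h_{0.5}})=O(R/\sqrt p),\qquad
\gap(Q_{h_{+1}})\vee\gap(Q_{h_{\wedge1}})=O(R/p).
\]
So clipping improves the true gap of all three standard schemes by a power of $p$.
\end{example}

\subsection{Results for Targets Concentrating on a Set}
\begin{assumption}\label{A2}
There are $R>D$ and a set $\cX^*$ of $M\ge2$ states such that each $x\notin\cX^*$ has a neighbor $\cT(x)$ with $\pi(\cT(x))\ge R\pi(x)$. Write $B=\max_{x,y\in\cX^*}\pi(x)/\pi(y)$.
\end{assumption}
For connected $\cX^*$, $B=1$ and bounded $M$, the best explicit bound in \citet[Theorem 2]{zs2022} has order $1\wedge(R/D^2)$. It vanishes as $p\to\infty$ when $\alpha<\nu<2\alpha$. We show that no balancing function avoids this loss. A weight that depends only on $\pi(y)/\pi(x)$ treats a move between two modes in the same way as a move between two equally poor states. The following variant distinguishes them at no extra cost.

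\begin{alg}[IIT with a threshold]\label{alg:thr}
Fix $\tau>0$. For each edge, let $c_\tau(x,y)=D\{\pi(x)\vee\pi(y)\}$ if $\pi(x)\wedge\pi(y)\ge\tau$, and $c_\tau(x,y)=\pi(x)\vee\pi(y)$ otherwise. Move from $x$ to $y\in\cN(x)$ with probability proportional to $c_\tau(x,y)$, and give $x$ the importance weight $\pi(x)/\sum_y c_\tau(x,y)$.
\end{alg}
This sampler is valid for every target and every $\tau$. Let $Q^\tau$ be its rate matrix. Let $d_*$ be the maximum degree of the graph induced on $\cX^*$, and let $\gamma_*$ be the spectral gap of the chain on that graph with rates $1\vee\{\pi(y)/\pi(x)\}$.

\begin{theorem}\label{th:set}
\begin{enumerate}
\item[(i)] For each integer $D\ge3$ and each $R>D$, some target satisfying Assumption~\ref{A2} with $M=2$, $B=1$ and connected $\cX^*$ has $\gap(Q_h)\le27R/D^2$ for all $h\in\cH$.
\item[(ii)] Suppose Assumption~\ref{A2} holds and $\cX^*=\{x\colon\pi(x)\ge\tau\}$. Then
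\[
\gap(Q^\tau)\ge(1-\sqrt{D/R})^2\,\frac{\gamma_*\wedge(R/D)}{2(d_*+1)} .
\]
If $\cX^*$ is connected, the right-hand side is at least $(1-\sqrt{D/R})^2/(2BM^3)$.
\item[(iii)] Suppose Assumption~\ref{A2} holds with $B\le\sqrt D$, and let $\hat x$ be any local maximum of $\pi$. Then $\tau=\pi(\hat x)/\sqrt D$ satisfies $\cX^*=\{x\colon\pi(x)\ge\tau\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (iii), one greedy search supplies the threshold, and the normalizing constant of $\pi$ is not needed. For connected $\cX^*$, bounded $M$ and $B$, and $R\ge2D$, the gap in part (ii) is of constant order. This improves the earlier rate by the factor $p^{2\alpha-\nu}$ when $\alpha<\nu<2\alpha$. Constant order is optimal by Lemma~\ref{lm:bench}, since here $\pi(x^*)\ge(1-D/R)/M$ and $\epsilon\ge\pi(x^*)/B$.
\end{remark}

\subsection{Results for General Targets}
Without any shape condition, the gap of a locally balanced scheme is controlled from both sides by
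\[
\Phi_h=\min_{S\colon0<\pi(S)\le1/2}\;\frac1{\pi(S)}\sum_{x\in S}\;\sum_{y\in\cN(x)\setminus S}c_h(x,y).
\]
The classical Cheeger inequality \citep{lawler1988} involves $\max_xZ_h(x)$, which can be arbitrarily large when $h$ is unbounded. Local balance allows us to use $D$ in its place.

\begin{theorem}\label{th:general}
For every target and every $h\in\cH$,
\[
\big(\sqrt{D+\Phi_h}-\sqrt D\big)^2\le\bbE_\pi[Z_h]\,\gap(Q_h)\le\frac{\Phi_h}{(1-\epsilon)\vee\frac12}.
\]
Moreover, if $h=h_{[D]}$ and $\Phi_h\ge\delta D$, then $\gap(Q_h)\ge(\sqrt{1+\delta}-1)^2/(4\epsilon)$.
\end{theorem}

Thus $\gap(Q_h)\sim\Phi_h/\bbE_\pi[Z_h]$ whenever $\Phi_h/D\to\infty$ and $\epsilon\to0$. The last claim extends the rate $1/\epsilon$ to some targets with spurious local modes.

\begin{example}
Let $D\ge3$, and join each of $y_1,\dots,y_D$ to both $x^*$ and another state $z$. Put $\pi(y_i)=a$ and $\pi(z)=2a$ with $(D+2)a<1/2$, so that $z$ is a strict local mode. Take $h=h_{[D]}$ and a set $S\not\ni x^*$ containing $k$ of the $y_i$. The ratio defining $\Phi_h$ equals $D+2$ if $z\notin S$, and $D-2k/(k+2)$ if $z\in S$. Hence Theorem~\ref{th:general} applies with $\delta=1/3$.
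\end{example}

\section{Finite-Sample Bounds}\label{sec:finite}
A bound on $\gap(Q_h)$ controls the asymptotic variance, but it does not count the iterations spent in the tails after a poor initialization. Under Assumption~\ref{A1}, the sampler can recognize $x^*$ as the only local maximum. It is then natural to discard the samples up to the first visit to $x^*$, and to stop at a later visit.

\begin{theorem}\label{th:finite}
Suppose Assumption~\ref{A1} holds, $h\in\cH$ and $A:=h(R)>D$. Let $r=2\sqrt{AD}/(A+D)$.
\begin{enumerate}
\item[(i)] From any initial state $x$, the probability that Algorithm~\ref{alg:iit} has not visited $x^*$ after $t$ iterations is at most $r^t\sqrt{2/\pi(x)}$.
\item[(ii)] Start at $x^*$, and let $t_n$ be the time of the $n$-th return. For all $n\ge1$ and all $f$, we have $2n\le\bbE[t_n]\le2n/(1-D/A)$ and
\[
\bbE\big[(\hat f_{t_n}-\bbE_\pi[f])^2\big]\le\frac{1+r}{1-r}\cdot\frac{\bbE_\pi[Z_h]}{A(1-\epsilon)^2}\cdot\frac{\Var_\pi(f)}{\bbE[t_n]} .
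\]
For $h=h_{[L]}$ with $L\le R$ and $L/D\to\infty$, the right-hand side is at most $(2+o(1))\,\epsilon\Var_\pi(f)/\bbE[t_n]$, uniformly in $n$ and $f$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $16D\le L\le R$, part (i) gives $h_{[L]}$ a burn-in of order $1+\log(1/\pi(x))/\log(L/D)$. \citet{chang2024} obtain a mixing time of this form for informed Metropolis--Hastings under the stronger condition $R>D^2$.
\end{remark}

\begin{remark}
Consider self-normalized importance sampling with independent draws from any distribution $q$, and let $f$ be the indicator of $x^*$. By the Cauchy--Schwarz inequality, the asymptotic variance satisfies
\[
\sum_x\frac{\pi(x)^2\{f(x)-\bbE_\pi[f]\}^2}{q(x)}\ge\big(\bbE_\pi|f-\bbE_\pi[f]|\big)^2=4\epsilon(1-\epsilon)\Var_\pi(f).
\]
In the regime of part (ii), the worst-case relative error per sample of clipped IIT is thus asymptotically at most half that of any independent importance sampler.
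\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Other Related Works}
Path methods for unimodal posteriors were developed by \citet{yang2016}, \citet{zc2023}, \citet{zs2022} and \citet{chang2024}. Thresholded informed proposals go back to \citet{zhou2022lit}, where they serve to control acceptance probabilities. \citet{valencia2026} use adaptively bounded balancing functions within parallel tempering, and \citet{livingstone2025} compare spectral gaps of locally balanced processes on general spaces. To our knowledge, none of these works proves that a weighting scheme attains $\gap^*$ or determines the worst-case gap across $\cH$. Our benchmark is a version of the fastest mixing problem of \citet{sun2006}. The benefit of downweighting a large atom in independent importance sampling is studied in the first version of \citet{zhou2025}.

Our proofs adapt several known ideas. The level-set arguments for Lemma~\ref{lm:main} and Theorem~\ref{th:general} are of the kind used for vertex isoperimetry by \citet{bobkov2000}; see \citet{chen2000} for other Cheeger inequalities with unbounded rates. Theorem~\ref{th:set}(ii) is in the spirit of the local-to-global bounds of \citet{zhou2025} and \citet{son2026}. The proof of Theorem~\ref{th:finite} bounds a spectral radius by orienting edges, as in \citet{hayes2006}, and then uses regeneration \citep{mykland1995}.

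\subsection{Choosing the Weights in Practice}
When one model is expected to dominate, the theory points to $h_{[L]}$ with $L$ somewhat larger than $D$. When several neighboring models compete, it points to Algorithm~\ref{alg:thr}. These recommendations rest on the theorems alone, as we report no simulations. Clipping can be harmful if important modes are separated by deep valleys, because $c_{h_{[L]}}(x,y)\le L\{\pi(x)\wedge\pi(y)\}$.

\subsection{Concluding Remarks}
For sharply unimodal targets, a sampler that sees only one neighborhood at a time has asymptotically the same gap as the best reversible sampler designed with full knowledge of $\pi$. This optimality is per iteration. It leaves open the best rate per evaluation of $\pi$ when neighborhoods may be subsampled or cached, and the possible gains from non-reversible dynamics.

\clearpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

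Supplement~\ref{supp:ex} verifies Example~\ref{ex:var}, and Supplement~\ref{supp:proofs} contains the proofs. We first record some notation and elementary facts.

Let $\|\cdot\|$ be the norm of $L^2(\pi)$. Fix a total order $\prec$ on $\cX$ along which $\pi$ is non-decreasing and in which $x^*$ comes last. Sums over $x\prec y$ are restricted to neighboring pairs. For $h\in\cH$ and an edge $x\prec y$, we have $c_h(x,y)=\pi(y)h(\pi(x)/\pi(y))\le\pi(y)$. Hence
\begin{equation}\label{eq:down}
\sum_{x\colon x\prec y}c_h(x,y)\le D\pi(y)\qquad\text{for every }y.
\end{equation}
Since $h(u)/u=h(1/u)$ is non-increasing,
\begin{equation}\label{eq:sub}
h(tu)\le t\,h(u)\qquad\text{for }t\ge1,\ u>0.
\end{equation}
Using the indicator of a state $z$ in~\eqref{eq:gap} gives
\begin{equation}\label{eq:test}
\gap(Q_h)\le\frac{Z_h(z)}{\{1-\pi(z)\}\,\bbE_\pi[Z_h]} .
\end{equation}

\section{Details of Example~\ref{ex:var}}\label{supp:ex}
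Each state has at most $p+p^2/4\le p^2$ neighbors for $p\ge2$. We have $\sum_ir_i^{-1}=(2-1/p)/R$ and
\[
1+\sum_ir_i^{-1}\le\frac1{\pi(x^*)}\le\prod_i(1+r_i^{-1})\le e^{2/R},
\]
so $\epsilon\sim2/R$. Let $\cT$ be any deletion map. Every model in $\mathcal A(z)$ contains $z$, so $\pi(\mathcal A(z))\le e^{2/R}\pi(z)$. Lemma~\ref{lm:rho} gives $\rho\le1-e^{-2/R}\le2/R$. For $\nu>2$, Theorem~\ref{th:main}(iii) gives $\gap(Q_{h_{[L]}})\sim R/4$.

Let $e_i$ be the model containing only variable $i$. We apply~\eqref{eq:test} with $z=e_1$, for which $Z_h(e_1)\le h(R)+2p\,h(1/p)$. For $\nu>2$, this is $O(R)$, $O(\sqrt R)$ and $O(1)$ for $h_{+1}$, $h_{0.5}$ and $h_{\wedge1}$, respectively. Counting only the edges among $x^*,e_2,\dots,e_p$, we get
\[
\bbE_\pi[Z_h]\ge\frac{\pi(x^*)(p-1)}{pR}\,\{2h(pR)+p-2\}.
\]
For the three schemes, this is at least of order $p$, $\sqrt{p/R}$ and $p/R$, respectively. The claimed upper bounds follow.

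\section{Proofs}\label{supp:proofs}

\subsection{Proof of Lemma~\ref{lm:bench}}
\begin{proof}
The indicator of $x^*$ has variance $\epsilon(1-\epsilon)$. By reversibility, the numerator in the definition of $\gap(Q)$ for this function is
\[
\sum_{y\ne x^*}\tilde\pi(x^*)K(x^*,y)=\sum_{y\ne x^*}\tilde\pi(y)K(y,x^*).
\]
The left side is at most $\tilde\pi(x^*)$ and the right side is at most $1-\tilde\pi(x^*)$. Their common value is therefore at most $1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:rho}}
\begin{proof}
Choose $\cT(x)\in\cU(x)$. Each state has at most $D$ preimages under $\cT$, so every $V\subset\cX\setminus\{x^*\}$ satisfies
\[
\pi(V)\le R^{-1}\sum_{x\in V}\pi(\cT(x))\le(D/R)\,\pi(\cT(V)).
\]
Taking $V=\cX\setminus\{x^*\}$ gives $\epsilon\le D/R$. Taking $V=S^\circ$, for which $\cT(V)\subset S$, gives $\rho\le D/R$.

For the last claim, let $x\in S\subset\cX\setminus\{x^*\}$. Since $\pi$ strictly increases along the sequence $x,\cT(x),\dots$, this sequence reaches $x^*$ and hence leaves $S$. Its last state $z$ before the first exit lies in $S\setminus S^\circ$, and $x\in\mathcal A(z)$. Therefore $\pi(S)\le\sum_{z\in S\setminus S^\circ}\pi(\mathcal A(z))\le\Lambda\,\pi(S\setminus S^\circ)$, which gives $\rho\le1-1/\Lambda$.
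\end{proof}

\subsection{Proof of Lemma~\ref{lm:main}}
\begin{proof}
Given $f$, put $g=|f-f(x^*)|$. For $x\ne x^*$, let $y_x$ minimize $g$ over $\cU(x)$, and set $m(x)=g(x)\wedge g(y_x)$. Set $m(x^*)=0$. For $t\ge0$, the level set $S_t=\{g^2>t\}$ does not contain $x^*$, and $\{m^2>t\}=S_t^\circ$. Hence
\[
\|m\|^2=\int_0^\infty\pi(S_t^\circ)\,dt\le\rho\int_0^\infty\pi(S_t)\,dt=\rho\|g\|^2 .
\]
The triangle inequality yields $\|g-m\|\ge(1-\sqrt\rho)\|g\|$. Also, $0\le g(x)-m(x)\le|f(x)-f(y_x)|$ for $x\ne x^*$, and $\|g\|^2\ge\Var_\pi(f)$. Thus
\[
\sum_{x\ne x^*}\pi(x)\{f(x)-f(y_x)\}^2\ge(1-\sqrt\rho)^2\Var_\pi(f).
\]
The edges $\{x,y_x\}$ are distinct because $\pi(y_x)>\pi(x)$. So the numerator in the definition of $\gap(Q)$ is at least $\sum_{x\ne x^*}\pi(x)Q(x,y_x)\{f(x)-f(y_x)\}^2$, and the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
We first show that every target, unimodal or not, and every $h\in\cH$ satisfy
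\begin{equation}\label{eq:cost}
\bbE_\pi[Z_h]\le2\epsilon\big[D+\min\{\sup h,\;2h(D/\epsilon)\}\big].
\end{equation}
Recall that $\bbE_\pi[Z_h]$ is twice the sum of $c_h$ over the edges. Summing~\eqref{eq:down} over $y\ne x^*$ shows that the edges avoiding $x^*$ contribute at most $D\epsilon$ to this sum. The remaining edges contribute
\[
J=\sum_{y\in\cN(x^*)}\pi(y)\,h\big(\pi(x^*)/\pi(y)\big)\le\epsilon\sup h .
\]
By monotonicity and~\eqref{eq:sub}, $h(u)\le(1+u/v)h(v)$ for all $u,v>0$. With $v=D/\epsilon$, this gives $J\le\{\epsilon+D\pi(x^*)/v\}h(v)\le2\epsilon\,h(D/\epsilon)$. This proves~\eqref{eq:cost}.

For $y\in\cU(x)$, we have $Q_h(x,y)=h(\pi(y)/\pi(x))/\bbE_\pi[Z_h]\ge h(R)/\bbE_\pi[Z_h]$. Lemma~\ref{lm:main} and~\eqref{eq:cost} now give (i).

If $h=h_{[L]}$ with $L\le R$, then $h(R)=\sup h=L$, and~\eqref{eq:cost} gives
\begin{equation}\label{eq:clip}
\bbE_\pi[Z_h]/h(R)\le2\epsilon(1+D/L).
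\end{equation}
Together with the first inequality in (i) and Lemma~\ref{lm:bench}, this proves (ii). Part (iii) follows from (ii), since $\rho\vee\epsilon\le D/R\le D/L\to0$ by Lemma~\ref{lm:rho}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}
\begin{proof}
\textit{Part (i).} Put $k=D-1$. Let $x^*,y_1,\dots,y_k$ form a complete graph, and attach one more state $z$ to $y_1$. All degrees are at most $D$. Set
\[
\pi(x^*)=1-\epsilon,\qquad\pi(y_i)=a:=\frac{\epsilon}{k+1/R},\qquad\pi(z)=a/R .
\]
Then $\pi(x^*)/a\ge k/(2\epsilon)\ge R$. So Assumption~\ref{A1} holds with $\cU(y_i)=\{x^*\}$ and $\cU(z)=\{y_1\}$, and $\rho=1/(1+R)\le1/2$.

Since $D\ge3$, we have $ka\ge2\epsilon/3$, $k-1\ge D/3$ and $\pi(x^*)/a\ge D/(3\epsilon)$. By~\eqref{eq:sub}, the last inequality implies $h(\pi(x^*)/a)\ge h(D/\epsilon)/3$. Therefore
\[
\bbE_\pi[Z_h]\ge ka\big\{k-1+2h(\pi(x^*)/a)\big\}\ge\frac{2\epsilon}{9}\{D+2h(D/\epsilon)\}.
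\]
As $Z_h(z)=h(R)$ and $\pi(z)\le1/2$, inequality~\eqref{eq:test} gives $\gap(Q_h)\le9\Gamma_h$. The lower bound on the infimum follows from Theorem~\ref{th:main}(i), because $(1-2^{-1/2})^2/2>1/24$.

\medskip\noindent
\textit{Part (ii).} Take a tree of depth $n$ rooted at $x^*$, in which the root has two children and every other vertex of depth less than $n$ has $b$ children. Let $\pi(x)\propto R^{-j}$ at depth $j$, and let $\cU(x)$ consist of the parent of $x$. Put $\theta=b/R$. The children of a non-root vertex $y$ have total mass at most $\theta\pi(y)$, so $\rho\le\theta$.

For $1\le j\le n$, the mass at depth $j$ is $C\theta^j$, with $C$ not depending on $j$. Let $f(x^*)=0$, and let $f=\pm\theta^{-j/2}$ at depth $j$, with opposite signs on the two branches of the root. Then $\bbE_\pi[f]=0$, $\Var_\pi(f)=Cn$, and
\[
\cE(f)=h(R)\,C\,\{1+(n-1)(1-\sqrt\theta)^2\}.
\]
Letting $n\to\infty$ in~\eqref{eq:gap} shows that the upper limit of $\gap(Q_h)\bbE_\pi[Z_h]/h(R)$ is at most $(1-\sqrt\theta)^2$. Theorem~\ref{th:main}(i) gives the matching lower bound.
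\end{proof}

\subsection{Proof of Corollary~\ref{cor:sqrt}}
\begin{proof}
On the targets considered, $\rho\vee\epsilon\le1/2$. Hence $\gap^*\le1/\epsilon$ and $\gap(Q_h)\ge\Gamma_h/24$. Since $D/\epsilon\le DR$,
\[
\gap^*/\gap(Q_{h_{0.5}})\le24(D+2\sqrt{DR})/\sqrt R\le72\sqrt D .
\]
For the lower bounds, use the target of Theorem~\ref{th:sharp}(i) with $R=2D$ and $\epsilon=1/R$. Theorem~\ref{th:main}(ii) with $L=D$ gives $\gap^*\ge1/(48\epsilon)$. Using~\eqref{eq:sub},
\[
\ell_h(D)\ge\frac{D+2h(2D^2)}{432\,h(2D)}\ge\frac{\psi(D)}{864},\qquad\text{where }\psi(D)=\frac{D+h(D^2)}{h(D)} .
\]
For both $h_{+1}$ and $h_{\wedge1}$, we have $\psi(D)=D+1$. Now suppose that some $h\in\cH$ has $\psi(D)\le\sqrt D/2$ for all large integers $D$. Then $\phi(D)=h(D)/\sqrt D$ satisfies both $\phi(D)\ge2$ and $\phi(D^2)\le\phi(D)/2$ for all large $D$. Repeated squaring gives a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:set}}
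\begin{proof}
\textit{Part (i).} Use the graph from the proof of Theorem~\ref{th:sharp}(i), now with $\pi(x^*)=\pi(y_1)=a$ and mass $a/R$ on each of the other $k=D-1$ states. Then $a=1/(2+k/R)\in(1/3,1/2)$. Change the edges so that these $k$ states together with $x^*$ form a complete graph, and $y_1$ is joined only to $x^*$. All degrees are at most $D$, and Assumption~\ref{A2} holds with $\cX^*=\{x^*,y_1\}$. We have $Z_h(y_1)=1$. The edges among the $k$ light states give
\[
\bbE_\pi[Z_h]\ge\frac{k(k-1)a}{R}\ge\frac{2D^2}{27R},
\]
since $(D-1)(D-2)\ge2D^2/9$ for $D\ge3$. Applying~\eqref{eq:test} at $y_1$ proves the claim.

\medskip\noindent
\textit{Part (ii).} We may assume $\gamma_*>0$. Given $f$, let $g$ be $f$ minus its mean under $\pi(\cdot\mid\cX^*)$. Put $m=g\circ\cT$ outside $\cX^*$ and $m=0$ on $\cX^*$. Each state has at most $D$ preimages under $\cT$, so $\|m\|^2\le(D/R)\|g\|^2$. By the triangle inequality,
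\[
(1-\sqrt{D/R})^2\Var_\pi(f)\le\|g-m\|^2=\sum_{x\in\cX^*}\pi(x)g(x)^2+\sum_{x\notin\cX^*}\pi(x)\{f(x)-f(\cT(x))\}^2 .
\]
Write the form $\cE(f)$ associated with $c_\tau$ as $\cE_1+\cE_2$, where $\cE_1$ collects the edges inside $\cX^*$. By the definition of $\gamma_*$, the first sum is at most $\cE_1/(D\gamma_*)$. The edges $\{x,\cT(x)\}$ with $x\notin\cX^*$ are distinct, are not inside $\cX^*$, and satisfy $c_\tau(x,\cT(x))\ge R\pi(x)$. So the second sum is at most $\cE_2/R$. It follows that
\[
\cE(f)\ge(1-\sqrt{D/R})^2\,\{(D\gamma_*)\wedge R\}\,\Var_\pi(f).
\]
Charging each edge to its later endpoint in $\prec$ gives $\sum c_\tau\le Dd_*+D$. The first bound now follows from~\eqref{eq:gap}.

Suppose $\cX^*$ is connected. It contains $x^*$, and each of its states is joined to $x^*$ by a simple path in $\cX^*$ with at most $M-1$ edges. By the Cauchy--Schwarz inequality,
\[
\sum_{x\in\cX^*}\pi(x)\{f(x)-f(x^*)\}^2\le\pi(x^*)(M-1)^2\sum_{x\prec y\text{ in }\cX^*}\{f(x)-f(y)\}^2 .
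\]
Since $\pi(x^*)\le B\{\pi(x)\vee\pi(y)\}$ on these edges, $\gamma_*\ge1/\{B(M-1)^2\}$. Together with $R/D>1$ and $d_*+1\le M$, this gives the second bound.

\medskip\noindent
\textit{Part (iii).} Both $\hat x$ and $x^*$ lie in $\cX^*$. If $x\in\cX^*$, then $\pi(x)\ge\pi(\hat x)/B\ge\tau$. If $x\notin\cX^*$, then $\pi(x)\le\pi(x^*)/R<B\pi(\hat x)/D\le\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}
\begin{proof}
Let $S$ attain $\Phi_h$. Using its indicator in~\eqref{eq:gap} gives $\bbE_\pi[Z_h]\gap(Q_h)\le\Phi_h/\{1-\pi(S)\}$. We have $\pi(S)\le1/2$. If $\epsilon<1/2$, then $x^*\notin S$ and so $\pi(S)\le\epsilon$. This proves the upper bound.

Next, let $g\ge0$ satisfy $\pi(g>0)\le1/2$. Apply the definition of $\Phi_h$ to the sets $\{g^2>t\}$ and integrate over $t\ge0$ to get
\begin{align*}
\Phi_h\|g\|^2&\le\sum_{x\prec y}c_h(x,y)\,|g(x)^2-g(y)^2|\\
&\le\cE(g)+2\sum_{x\prec y}c_h(x,y)\,g(y)\,|g(x)-g(y)|
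\le\cE(g)+2\sqrt{D\,\cE(g)}\,\|g\| .
\end{align*}
The last step uses the Cauchy--Schwarz inequality and~\eqref{eq:down}. Adding $D\|g\|^2$ to both sides and taking square roots yields $\cE(g)\ge(\sqrt{D+\Phi_h}-\sqrt D)^2\|g\|^2$.

For general $f$, let $a$ be a median of $f$ under $\pi$, and apply this inequality to $g_\pm=(f-a)_\pm$. Since $\cE(f)\ge\cE(g_+)+\cE(g_-)$ and $\Var_\pi(f)\le\|g_+\|^2+\|g_-\|^2$, the lower bound follows. The final claim follows because $\bbE_\pi[Z_h]\le4D\epsilon$ for $h=h_{[D]}$, by~\eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:finite}}
\begin{proof}
Put $\cX_0=\cX\setminus\{x^*\}$ and $w(x)=\pi(x)Z_h(x)$. Let $K_0$ be the submatrix of $K_h$ indexed by $\cX_0$. It is self-adjoint for the inner product $\langle g,g'\rangle_w=\sum_{x\in\cX_0}w(x)g(x)g'(x)$. We first show that its operator norm is at most $r$.

Write $w(x)=w^+(x)+w^-(x)$, where $w^+(x)$ and $w^-(x)$ sum $c_h(x,y)$ over the neighbors $y\succ x$ and $y\prec x$, respectively. By Assumption~\ref{A1} and~\eqref{eq:down},
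\begin{equation}\label{eq:updown}
w^+(x)\ge A\pi(x),\qquad w^-(x)\le D\pi(x)\qquad(x\in\cX_0).
\end{equation}
Let $s=\sqrt{D/A}<1$. Using $2|ab|\le sa^2+b^2/s$ on each edge $x\prec y$ inside $\cX_0$, we find
\[
|\langle g,K_0g\rangle_w|\le\sum_{x\in\cX_0}\{s\,w^+(x)+s^{-1}w^-(x)\}\,g(x)^2 .
\]
By~\eqref{eq:updown}, $w^-(x)/w(x)\le D/(A+D)$. Since $s^{-1}>s$, the term in braces is at most $w(x)(sA+D/s)/(A+D)=r\,w(x)$. Hence the norm of $K_0$ is at most $r$.

\medskip\noindent
\textit{Part (i).} For $x\in\cX_0$, the probability in question is $(K_0^t1)(x)$. We have
\[
w(x)\{(K_0^t1)(x)\}^2\le r^{2t}\langle1,1\rangle_w\le r^{2t}\,\bbE_\pi[Z_h]\le2Dr^{2t},
\]
where the last step follows by summing~\eqref{eq:down} over $y$. The claim follows from $w(x)\ge A\pi(x)\ge D\pi(x)$.

\medskip\noindent
\textit{Part (ii).} The tours $(x^{(k)})_{t_{j-1}<k\le t_j}$, with $t_0=0$, are independent and identically distributed. The stationary distribution of $K_h$ is proportional to $w$. So the expected number of visits to $x$ in a tour is $w(x)/w(x^*)$, and
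\begin{equation}\label{eq:kac}
\bbE[t_n]=n\,\bbE_\pi[Z_h]/w(x^*).
\end{equation}
Counting each edge at its earlier endpoint, and then at its later one, gives
\[
\tfrac12\bbE_\pi[Z_h]=\sum_{x\in\cX_0}w^+(x)=w(x^*)+\sum_{x\in\cX_0}w^-(x)\le w(x^*)+\frac DA\cdot\tfrac12\bbE_\pi[Z_h].
\]
Thus $\bbE[t_n]\le2n/(1-D/A)$. Every tour has length at least two, so $\bbE[t_n]\ge2n$.

We may assume $\bbE_\pi[f]=0$. Put $g=f/Z_h$, and let $S_j$ be the sum of $g$ over the $j$-th tour. Then $\bbE[S_1]=\bbE_\pi[f]/w(x^*)=0$. Write $S_1=g(x^*)+S'$, where $S'=\sum_{0<k<t_1}g(x^{(k)})$. Then $\bbE[S_1^2]=\Var(S')\le\bbE[(S')^2]$. Expanding the square and applying the Markov property,
\[
\bbE[(S')^2]=\frac1{w(x^*)}\Big\langle g,\;g+2\sum_{j\ge1}K_0^jg\Big\rangle_w
\le\frac{1+r}{1-r}\cdot\frac{\langle g,g\rangle_w}{w(x^*)}
\le\frac{1+r}{1-r}\cdot\frac{\Var_\pi(f)}{A\,w(x^*)},
\]
where the last step uses $Z_h\ge A$ on $\cX_0$. The numerator of $\hat f_{t_n}$ is $S_1+\dots+S_n$. Its denominator is at least $n/Z_h(x^*)=n(1-\epsilon)/w(x^*)$. Therefore
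\[
\bbE[\hat f_{t_n}^2]\le\frac{w(x^*)^2\,\bbE[S_1^2]}{n(1-\epsilon)^2}\le\frac{1+r}{1-r}\cdot\frac{w(x^*)}{n}\cdot\frac{\Var_\pi(f)}{A(1-\epsilon)^2}.
\]
Substituting~\eqref{eq:kac} gives the stated bound. For $h=h_{[L]}$ with $L\le R$ and $L/D\to\infty$, we have $A=L$, $r\to0$ and $\epsilon\to0$, so the final claim follows from~\eqref{eq:clip}.
\end{proof}

\end{document}
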